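# Compressed Sensing: Basis Pursuit and the Sum of Squares Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $\ell_2$ regularized Compressed Sensing with $m$ measurements, $n$ unknowns and regularization parameter $\gamma$. Bertsimas and Johnson proved that its second order cone relaxation reduces to basis pursuit denoising when $\gamma$ exceeds a threshold, and that each level of a sum of squares hierarchy is at least as strong. Their threshold is infinite when $m<n$.

We show that, as $\gamma\to\infty$, the equivalence extends to the hierarchy itself. For every matrix in general position, level $d$ converges after rescaling to basis pursuit denoising in a stronger norm if and only if $2d\le n-m+1$. For $d\ge2$ in this range, the limiting bound exceeds the second order cone bound by a factor of at least $e^{cd^2/n}$, and the order of the exponent cannot be improved. For arbitrary matrices and finite $\gamma$, the hierarchy is exact at level $O(\sqrt{n\max\{p^\star,\log\kappa\}})$, where $p^\star$ is the optimal value and $\kappa$ is a condition number. The dependence on each of these two parameters is optimal.

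## 1 Introduction

Compressed Sensing (CS) asks for a vector with few nonzero entries that explains a set of linear measurements. Let $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $0<\epsilon<\|b\|^2$, and suppose that $\mathcal X=\{x:\|Ax-b\|^2\le\epsilon\}$ is nonempty. For $\gamma>0$, Bertsimas and Johnson [1] study
$$p^\star=\min_{x\in\mathcal X}\ \|x\|_0+\frac1\gamma\|x\|^2. \tag{1}$$
They also allow coordinate weights, which when positive can be absorbed into the columns of $A$. Large $\gamma$ is the regime in which (1) recovers a sparsest point of $\mathcal X$ [1, Theorem 1].

The second order cone relaxation of (1) is
$$\rho_0=\min\Big\{\sum_i z_i+\frac1\gamma\sum_i\theta_i:\ x\in\mathcal X,\ x_i^2\le z_i\theta_i,\ 0\le z_i\le1,\ \theta_i\ge0\Big\}. \tag{2}$$
Basis Pursuit Denoising (BPD), together with its strictly feasible dual, is
$$\beta=\min_{x\in\mathcal X}\|x\|_1=\sup\{b^\top\nu-\sqrt\epsilon\|\nu\|:\ \|A^\top\nu\|_\infty\le1\}. \tag{3}$$

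To define the sum of squares (SOS) relaxations, put
$$\mathcal V=\{(z,x):z\in\{0,1\}^n,\ x_i=z_ix_i\ \forall i\},\qquad t=\sum_i z_i,$$
$$f=t+\|x\|^2/\gamma,\qquad g=\epsilon-\|Ax-b\|^2 .$$
Let $\Sigma_d$ be the cone of functions on $\mathcal V$ that are sums of squares of polynomials of degree at most $d$. Level $d\ge1$ of the hierarchy is
$$\rho_d=\sup\{\lambda:\ f-\lambda\in\mathcal Q_d\},\qquad \mathcal Q_d=\Sigma_d+g\,\Sigma_{d-1}. \tag{4}$$

Theorem 4 of [1] states that solutions of (3) solve (2) when $\gamma\ge\max_{x\in\mathcal X}\|x\|_\infty^2$. Theorem 5 of [1] builds on it to show that $\rho_d\ge\rho_0$. The threshold is infinite whenever $\ker A\ne\{0\}$. The two results also leave open what the relaxations (4) compute, and by how much they improve on (2).

### 1.1 Contributions and Structure

We say that $A$ has *full spark* if $m\le n$ and any $m$ of its columns are linearly independent. For $m\le n$, this holds almost surely if $A$ has a density. We strengthen the results above in three ways.

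1. **Equivalence with basis pursuit.** For full spark $A$ and $2d\le n-m+1$, we construct a norm $N_d\ge\|\cdot\|_1$, depending only on $A$ and $d$, such that
$$\tfrac12\sqrt\gamma\,\rho_d\ \longrightarrow\ \beta_d:=\min_{x\in\mathcal X}N_d(x)\qquad(\gamma\to\infty).$$
Solutions converge as well. At every higher level the left side diverges (Theorem 2).

2. **Size of the improvement.** For every $A$, every $\gamma$ and every integer $k\ge1$,
$$\rho_d\ge\min\{1,\,2^{k/2-1}\rho_0\}\qquad\text{when } d\ge16\sqrt{nk}$$
(Theorem 3). We prove a converse for full spark matrices (Theorem 4) and deduce two-sided bounds on $\beta_d/\beta$ (Corollary 1).

3. **Exactness.** Level $16\sqrt{n\lceil\max\{p^\star,\log_2\kappa\}\rceil}$ solves (1), where $\kappa$ is defined in Section 5.1 (Theorem 3). Up to a constant factor, neither term in the maximum can be improved (Theorem 5).

Section 2 discusses earlier work and states the results we cite. Section 3 collects properties of (4). Section 4 proves the equivalence with basis pursuit, and Section 5 proves the quantitative bounds.

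**Notation:** The norm $\|\cdot\|$ is Euclidean and $a_i$ is the $i$th column of $A$. For $S\subseteq[n]$, $1_S$ is its indicator vector, $z_S=\prod_{i\in S}z_i$ and $y_S=\prod_{i\in S}(1-z_i)$. We set $\delta=\gamma^{-1/2}$ and $h=\delta x$, so that $f=t+\|h\|^2$. Both $\mathcal V$ and $\Sigma_d$ have the same description in the variables $(z,h)$ as in $(z,x)$. We write $p\succeq_d p'$ for $p-p'\in\mathcal Q_d$. Multiplying such a relation by an element of $\Sigma_j$ gives one at level $d+j$. The Chebyshev polynomial of degree $l$ is $\mathsf T_l$.

## 2 Literature Review

This section covers three lines of work that bear on our results.

### 2.1 Perspective Relaxations

Eliminating $z$ and $\theta$ from a relaxation such as (2) produces the reverse Huber penalty. This is due to Pilanci, Wainwright and El Ghaoui [2] and Dong, Chen and Linderoth [3]; see also [4]. Our Theorem 1 is a direct consequence of that formula. We include it because we need a finite threshold in the underdetermined case.

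### 2.2 Semidefinite Relaxations

Dong et al. [3] compute the best perspective relaxation of sparse regression by semidefinite optimization. Han, Gómez and Atamtürk [5] identify it with the Shor relaxation. Hou, Nguyen, Toh and Wang [6] recently gave a compact relaxation that matches it for sparse ridge regression. These results correspond to $d=1$. Atamtürk and Gómez [7] obtain stronger relaxations from rank-one convex hulls.

For the general SOS hierarchy, Nie [8] proves finite convergence under archimedean and nondegeneracy assumptions, without a bound on the level. We know of no earlier description of the higher levels of (4), or of their gain over (2).

### 2.3 Sums of Squares on the Hypercube

The work closest in technique concerns symmetric problems with only binary variables. Lee, Prakash, de Wolf and Yuen [9] show that $(t-k)(t-k-1)$ has SOS degree $\Omega(\sqrt{k(n-k)})$. They also approximate it within $\eta$ in degree $O(\sqrt{k(n-k)}+\sqrt{n\log(1/\eta)})$, by repeated Grover search. Kurpisz, Potechin and Wirth [10] and Kurpisz, Slot and Zaytsev [11] bound the SOS rank of minimum knapsack using Chebyshev polynomials.

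The partition of unity in Theorem 3 is modelled on the search procedure of [9], and Theorem 5(b) adapts their lower bound argument. Problem (1) differs in having unbounded continuous variables and no symmetry.

We use three published results.

**(R1) Markov–Lukács** [12]. A polynomial of degree at most $2D+1$ that is nonnegative on $[u_1,u_2]$, where $u_1<u_2$, equals $(t-u_1)\sigma_1+(u_2-t)\sigma_2$. Here $\sigma_1,\sigma_2$ are sums of squares of polynomials of degree at most $D$.

**(R2) Coppersmith–Rivlin** [13]. There is an absolute constant $C_0>0$ with the following property. A polynomial of degree at most $D\le N$ that is bounded in modulus by $1$ on $\{0,\dots,N\}$ is bounded in modulus by $e^{C_0(1+D^2/N)}$ on $[0,N]$.

**(R3) Blekherman** [9, Theorem 2.4]. Let $F$ be a univariate polynomial of degree at most $n$. Suppose $F(t)$ agrees on $\{0,1\}^n$ with a sum of squares of polynomials of degree at most $D\le n/2$. Then
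$$F(t)=\sum_{j=0}^D\sigma_j(t)\prod_{i=0}^{j-1}(t-i)(n-t-i),$$
where $\sigma_j$ is a sum of squares of univariate polynomials of degree at most $D-j$.

As in [14, 15], we combine (R2) with the extremal growth of Chebyshev polynomials and the bound $\mathsf T_D(1+2u)\le e^{2D\sqrt u}$. If $\deg P\le D\le N$, $r\ge0$ and $|P|\le1$ on $\{r,\dots,r+N\}$, this gives
$$|P(0)|\le\exp\big(C_0(1+D^2/N)+2D\sqrt{r/N}\big). \tag{5}$$

## 3 Formulation Properties

In this section, we establish the facts about (4) on which the later proofs rest.

First, (4) is the hierarchy of [1], where the equations of $\mathcal V$ appear with multipliers of degree at most $2d-2$. Indeed, the substitutions $z_i^2\to z_i$ and $z_ix_i\to x_i$ never raise the degree, and the monomials that survive them are linearly independent on $\mathcal V$.

Second, by Möbius inversion, any polynomial $p$ agrees on $\{0,1\}^n\times\mathbb R^n$ with $\sum_Ty_T\,p_T(h)$, where
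$$p_T(h)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}p(1_{U^c},h),\qquad \deg p_T\le\deg p-|T|. \tag{6}$$

Our first lemma is essentially the certificate in the proof of [1, Theorem 5]. For $\nu\in\mathbb R^m$, let
$$\ell_\nu(z)=b^\top\nu-\sqrt\epsilon\|\nu\|+\sum_i\Big(1-\frac\gamma4(a_i^\top\nu)^2\Big)z_i .$$

**Lemma 1.** *For every $\nu$,*
$$\nu^\top Ax\succeq_1 b^\top\nu-\sqrt\epsilon\|\nu\|,\qquad f\succeq_1\ell_\nu,\qquad \|Ax\|^2\preceq_1 2\|b\|^2+2\epsilon .$$

*Proof.* The first relation is trivial for $\nu=0$. Otherwise,
$$\nu^\top(Ax-b)+\sqrt\epsilon\|\nu\|=\frac{\|\nu\|}{2\sqrt\epsilon}\Big(g+\Big\|Ax-b+\sqrt\epsilon\frac{\nu}{\|\nu\|}\Big\|^2\Big).$$
Adding $\sum_i(h_i-\tfrac12\sqrt\gamma\,(a_i^\top\nu)z_i)^2$ to the left side gives $f-\ell_\nu$ on $\mathcal V$. Finally, $2\|b\|^2+2\epsilon-\|Ax\|^2=2g+\|Ax-2b\|^2$. ∎

A certificate may have high degree in $x$. The next lemma shows that it is nevertheless rigid along directions that leave $Ax$ unchanged.

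**Lemma 2.** *Suppose $f-\lambda=s_0+gs_1$ on $\mathcal V$, with $s_0\in\Sigma_d$ and $s_1\in\Sigma_{d-1}$. Fix $\bar x\in\mathcal X$ and write $s_0+g(\bar x)s_1=\|G(z,h)\|^2$, where $G$ is a vector of polynomials of degree at most $d$. Put*
$$\mathcal F_S=\{h:\operatorname{supp}h\subseteq S,\ Ah=\delta A\bar x\}.$$
*Then $G(1_S,\cdot)$ is an affine isometry on $\mathcal F_S$, and*
$$\|G(1_S,h)\|^2=|S|+\|h\|^2-\lambda\qquad(h\in\mathcal F_S). \tag{7}$$

*Proof.* On $\mathcal F_S$ we have $g=g(\bar x)$, which gives (7). Along a line $h+\theta u$ in $\mathcal F_S$, the map $G$ is a vector polynomial in $\theta$. Its squared norm is quadratic with leading coefficient $\|u\|^2$. Leading terms cannot cancel in a squared norm, so $G$ is affine along the line, with slope of norm $\|u\|$. ∎

By factoring a Gram matrix, we may take the number of components of $G$ to depend only on $n$ and $d$.

We also need the dual of (4). Let $\mathcal L_d$ consist of the linear functionals $L$ on polynomial functions of degree at most $2d$ on $\mathcal V$ that satisfy $L(1)=1$ and are nonnegative on $\mathcal Q_d$. The solution that $L$ proposes is the vector $L(x)=(L(x_i))_i$. It lies in $\mathcal X$ by the first relation of Lemma 1.

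**Lemma 3.** *If $A$ has full spark and $1\le d\le n-m$, then the supremum in (4) is attained and equals $\inf_{L\in\mathcal L_d}L(f)$.*

*Proof.* The infimum is nonnegative. By semidefinite duality, it suffices to find $L\in\mathcal L_d$ for which the forms $p\mapsto L(p^2)$ and $p\mapsto L(gp^2)$ are positive definite on functions of degree at most $d$ and $d-1$, respectively.

For each $U$ with $|U|\le d$, the columns outside $U$ span $\mathbb R^m$. Hence $g>0$ on some ball in the subspace $\{x:x_U=0\}$. Take the uniform measure on this ball, with $z=1_{U^c}$, and let $L$ be the average of these measures over $U$.

If either form vanishes at $p$, then $p(1_{U^c},\cdot)$ vanishes on $\{h_U=0\}$ for all $|U|\le d$. By (6), each $p_T$ vanishes on $\{h_T=0\}$. Thus $p=0$ on $\mathcal V$. ∎

## 4 Convex Relaxations and Basis Pursuit

In this section, we determine which of the relaxations behave like BPD for large $\gamma$.

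### 4.1 The Second Order Cone Relaxation

The threshold for (2) depends only on the set $\mathcal B$ of minimizers of (3).

**Theorem 1.** *We have $\rho_0\ge2\beta/\sqrt\gamma$, with equality if and only if $\gamma\ge\min_{x\in\mathcal B}\|x\|_\infty^2$. In that case the optimal vectors $x$ of (2) are the points of $\mathcal B$ with $\|x\|_\infty^2\le\gamma$. In particular, (2) and (3) have the same minimizers when $\gamma\ge\beta^2$.*

*Proof.* The infimum of $z+u^2/z$ over $0<z\le1$ is $2|u|+(|u|-1)_+^2$. Hence
$$\rho_0=\min_{x\in\mathcal X}\ 2\delta\|x\|_1+\sum_i(\delta|x_i|-1)_+^2 .$$
This objective is at least $2\delta\beta$, with equality exactly when $x\in\mathcal B$ and $\delta\|x\|_\infty\le1$. Every $x\in\mathcal B$ satisfies $\|x\|_\infty\le\beta$. ∎

### 4.2 The Positive Semidefinite Cone Relaxations

Does (4) also reduce to a norm minimization problem? The candidate norm comes from letting the multiplier $\nu$ in (3) be a polynomial.

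Call an $\mathbb R^m$-valued polynomial $q(z,h)$ *admissible* if it has degree at most $2d-1$, is affine in $h$, and satisfies $q(0,0)=0$. Define
$$\mathcal W_d=\{w\in\mathbb R^n:\ t+\|h\|^2-2w^\top h-2q^\top Ah\in\Sigma_d\ \text{ for some admissible }q\},$$
$$N_d(x)=\sup_{w\in\mathcal W_d}w^\top x .$$
The set $\mathcal W_d$ is convex and does not depend on $b$, $\epsilon$ or $\gamma$. Replacing $h$ by $-h$ shows that it is symmetric. It contains $[-1,1]^n$, because on $\mathcal V$
$$t+\|h\|^2-2w^\top h=\sum_i(h_i-w_iz_i)^2+\sum_i(1-w_i^2)z_i^2. \tag{8}$$
Therefore $N_d\ge\|\cdot\|_1$.

**Theorem 2.** *Let $A$ have full spark and let $d\ge1$.*

*(a) If $2d\le n-m+1$, then $N_d$ is a norm and*
$$\lim_{\gamma\to\infty}\frac{\sqrt\gamma}{2}\,\rho_d=\beta_d:=\min\{N_d(x):\ \|Ax-b\|^2\le\epsilon\}. \tag{9}$$
*Moreover, if $L_\gamma\in\mathcal L_d$ satisfy $L_\gamma(f)\le(1+o(1))\rho_d$, then the distance from $L_\gamma(x)$ to the set of minimizers in (9) tends to zero.*

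*(b) If $2d>n-m+1$, then $\inf_{\gamma>0}\rho_d>0$.*

*Proof.* **Step 1: admissible terms are negligible.** We claim that for each admissible $q$ there is a constant $C_q$, independent of $\gamma$, such that
$$\pm\,q^\top Ax\preceq_d C_q(\theta+f/\theta)\qquad\text{for all }\theta>0. \tag{10}$$
On $\mathcal V$, each monomial of a component $q_j$ can be written as $\xi z_Sz_{S'}$, where $\xi$ is one of the variables $z_i,h_i$ and $|S|,|S'|\le d-1$. We have
$$\pm2\xi z_Sz_{S'}(Ax)_j\ \preceq_d\ \theta z_S^2(Ax)_j^2+\xi^2z_{S'}^2/\theta\ \preceq_d\ \theta(Ax)_j^2+\xi^2/\theta .$$
The first relation completes a square, and the second uses $1-z_S^2=(1-z_S)^2$. Now apply Lemma 1 and $\xi^2\preceq_1f$, and sum over the monomials. This proves (10).

Let $w\in\mathcal W_d$, with multiplier $q$. Then $f\succeq_d2\delta w^\top x+2\delta q^\top Ax$. Taking $\theta=\sqrt\delta$ in (10) gives, for every $L\in\mathcal L_d$,
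$$w^\top L(x)\le(1+2C_q\sqrt\delta)\frac{L(f)}{2\delta}+C_q\sqrt\delta. \tag{11}$$
Similarly, (8) gives
$$\|L(x)\|_1\le L(f)/(2\delta). \tag{12}$$

**Step 2: proof of (b).** Let $\nu_1,\dots,\nu_m$ be the basis dual to $a_1,\dots,a_m$, and let $T_i=\{i\}\cup\{m+1,\dots,n\}$. Then $y_{T_i}\nu_i^\top Ax=0$ on $\mathcal V$. Since $|T_i|=n-m+1\le2d-1$, the polynomial
$$q=\sum_{i=1}^m(1-y_{T_i})(a_i^\top b)\,\nu_i$$
is admissible. It satisfies $q^\top Ax=b^\top Ax$ on $\mathcal V$. By Lemma 1 and (10),
$$\|b\|(\|b\|-\sqrt\epsilon)\preceq_dC_q(\theta+f/\theta).$$
The left side is positive. Fixing a small $\theta$ gives a positive lower bound on $\rho_d$ that does not depend on $\gamma$.

**Step 3: a bounded form for certificates.** From now on $2d\le n-m+1$. In Steps 3 and 4, "bounded" means bounded uniformly over $\delta\in(0,1]$. Fix $\bar x\in\mathcal X$ and put $v=A\bar x$. By Lemma 3 there is a certificate with $\lambda=\rho_d$. Let $G$ be given by Lemma 2, and note that $0\le\lambda\le n+\|\bar x\|^2$.

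For $|T|\le2d-1\le n-m$, fix a right inverse $J_T$ of $A$ whose rows indexed by $T$ vanish. Let $\Pi_T$ set the coordinates in $T$ to zero. The affine map
$$\pi_T(h)=\Pi_Th-J_T(A\Pi_Th-\delta v)$$
has bounded coefficients, takes values in $\mathcal F_{T^c}$, and fixes that set pointwise. With $G_T$ as in (6), define
$$\widehat G(z,h)=\sum_{|T|\le d}y_T\,G_T(\pi_T(h)).$$

For $U\subseteq T$ we have $\mathcal F_{T^c}\subseteq\mathcal F_{U^c}$. By (6) and Lemma 2, the restriction of $G_T$ to $\mathcal F_{T^c}$ is therefore a signed sum of $2^{|T|}$ affine isometries. Their values at $\pi_T(0)$ are bounded, by (7). Also, $G_T$ is constant when $|T|=d$. Hence $\widehat G$ is affine in $h$, has degree at most $d$, and has bounded coefficients.

If $h\in\mathcal F_S$ and $y_T(1_S)\ne0$, then $h\in\mathcal F_{T^c}$. Thus $\widehat G=G$ on every set $\{1_S\}\times\mathcal F_S$. The polynomial
$$E=t+\|h\|^2-\lambda-\|\widehat G\|^2$$
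vanishes on all these sets, so $E_T$ vanishes on $\mathcal F_{T^c}$ by (6). Each $E_T$ has bounded coefficients and degree at most $\min\{2,2d-|T|\}$.

We next show that $E_T=0$ when $|T|=2d$. This needs a separate argument because $\mathcal F_{T^c}$ may be empty. The coefficient of $y_T$ in $\|\widehat G\|^2$ involves only the constants $G_U$ with $|U|=d$, so it equals the coefficient of $y_T$ in $\|G(z,0)\|^2$. On the hypercube,
$$\|G(z,0)\|^2=t-\lambda+(g(\bar x)-g(0))\,s_1(z,0),$$
which has degree less than $2d$. That coefficient is therefore zero, and so is $E_T$.

**Step 4: passage to the limit.** Let $|T|\le2d-1$. At a point of $\mathcal V$ where $y_T\ne0$, we have $h-\pi_T(h)=J_T(Ah-\delta v)$. Since $E_T$ has degree at most two and vanishes at $\pi_T(h)$,
$$E_T(h)=\nabla E_T\Big(\frac{h+\pi_T(h)}2\Big)^{\!\top}J_T(Ah-\delta v).$$
Multiplying by $y_T$ and summing yields
$$t+\|h\|^2-\lambda=\|\widehat G\|^2+2\nu(z,h)^\top(Ah-\delta v)\quad\text{on }\mathcal V, \tag{13}$$
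where $\nu$ is affine in $h$, has degree at most $2d-1$, and has bounded coefficients. Evaluating (13) at the origin gives
$$\rho_d=\lambda\le2\delta\,\nu(0,0)^\top v=O(\delta).$$

Choose a sequence $\delta\to0$ that realizes $\limsup\rho_d/(2\delta)$ and along which $\widehat G$ and $\nu$ converge, say to $G^*$ and $\nu^*$. Then (13) becomes
$$t+\|h\|^2=\|G^*\|^2+2\nu^{*\top}Ah.$$
The polynomial $\nu^*-\nu^*(0,0)$ is admissible, so $A^\top\nu^*(0,0)\in\mathcal W_d$. Consequently,
$$\limsup_{\delta\to0}\frac{\rho_d}{2\delta}\le\nu^*(0,0)^\top A\bar x\le N_d(\bar x), \tag{14}$$
and the left side is finite.

**Step 5: proof of (a).** Lemma 3 and (12) give $\rho_d\ge2\delta\beta>0$, so functionals $L_\gamma$ as in the statement exist. By (12) and (14), the vectors $L_\gamma(x)\in\mathcal X$ stay bounded as $\gamma\to\infty$.

Consider any sequence $\gamma\to\infty$ along which they converge to some $\hat x\in\mathcal X$. Along it, (11) and (14) give
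$$N_d(\hat x)\le\liminf\frac{\rho_d}{2\delta}\le\limsup\frac{\rho_d}{2\delta}\le\inf_{x\in\mathcal X}N_d(x).$$
All four quantities are therefore equal and finite. Every sequence has such a subsequence, which proves (9) and the convergence of solutions.

It remains to show that the subspace $\mathcal U=\{x:N_d(x)<\infty\}$ is all of $\mathbb R^n$. For $x\in\ker A$ and $w\in\mathcal W_d$, evaluation at $(1_{[n]},\theta x)$ gives $n+\theta^2\|x\|^2-2\theta w^\top x\ge0$ for all $\theta$. Hence $N_d(x)\le\sqrt n\|x\|$ and $\ker A\subseteq\mathcal U$.

We have also shown that $\mathcal U$ meets $\mathcal X$ for every $b\ne0$ and every small $\epsilon>0$, while $\mathcal U$ depends on neither. The subspace $A\mathcal U$ is thus dense, and so equals $\mathbb R^m$. It follows that $\mathcal U=\mathbb R^n$. ∎

**Remark 1.** Since $p^\star\ge1$, the ratio $p^\star/\rho_d$ grows like $\sqrt\gamma$ at every level up to $(n-m+1)/2$, on every full spark instance. At all higher levels it stays bounded as $\gamma\to\infty$.

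**Remark 2.** The first level is an optimally weighted form of BPD, in line with [3, 5]:
$$N_1(x)=\max\{\|Wx\|_1:\ W\text{ diagonal},\ \|Wh\|\le\|h\|\ \ \forall h\in\ker A\}.$$
To see this, let $W=\operatorname{diag}(w)$. Homogeneous quadratic forms that agree on $\mathcal V$ are identical. So $w\in\mathcal W_1$ exactly when $\|z\|^2+\|h\|^2-2z^\top Wh-2q^\top Ah$ is positive semidefinite for some linear $q$. Taking $h\in\ker A$ and $z=Wh$ shows that the condition on $W$ is necessary.

Conversely, suppose the condition holds and let $\Pi$ be the orthogonal projector onto $\ker A$. The form $\|z-W\Pi h\|^2+\|\Pi h\|^2-\|W\Pi h\|^2$ is positive semidefinite and has the required shape. Finally, the condition is unchanged by sign changes in $w$, which gives the formula.

## 5 Strength of the Semidefinite Bounds

In this section, we estimate $\rho_d$ at finite $\gamma$. Both directions use the following polynomials.

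**Lemma 4.** *For each $i\in[n]$ there is a polynomial $\phi_i$ of degree at most $2\sqrt{n/i}$ with $\phi_i(0)=1$ and $|\phi_i(u)|\le(1+u/i)^{-1}$ on $[0,n]$.*

*Proof.* Let $l=\lceil2\sqrt{n/i}\rceil\ge2$ and
$$\omega=\cos\frac\pi{2l}-\cos\frac\pi l=2\sin\frac{3\pi}{4l}\sin\frac\pi{4l}\le\frac4{l^2}\le\frac in .$$
The polynomial $-\mathsf T_l(\cos(\pi/l)-\omega u/i)$ equals $1$ at $u=0$ and vanishes at $u=-i$. For $u\in[0,n]$ its argument lies in $[-1,1]$, so its modulus is at most $1$. Divide it by $1+u/i$. ∎

### 5.1 Lower Bound

Let $\alpha=\max_i\|a_i\|$. For $M\ge0$, consider the penalized problem
$$p_M=\min_{x\in\mathbb R^n}\ \|x\|_0+\frac1\gamma\|x\|^2+M\big(\|Ax-b\|-\sqrt\epsilon\big)_+\ \le\ p^\star .$$
The penalty is the maximum of $\nu^\top(b-Ax)-\sqrt\epsilon\|\nu\|$ over $\|\nu\|\le M$. Applying the minimax theorem on each support gives
$$p_M=\min_{S\subseteq[n]}\ \max_{\|\nu\|\le M}\ \ell_\nu(1_S). \tag{15}$$

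Let $M^\star$ be the least $M$ with $p_M=p^\star$, and define
$$\kappa=\gamma\alpha^2(M^\star)^2 .$$
For fixed $A,b,\gamma$, this number is finite for all but finitely many $\epsilon$. Indeed, compare $\sqrt\epsilon$ with the distance from $b$ to the span of the columns in $S$. If the distance is larger, the penalized value on $S$ tends to infinity with $M$. If it is smaller, Slater's condition makes the penalty exact on $S$ for a finite $M$.

The next theorem requires no assumption on $A$.

**Theorem 3.** *Let $k\ge1$ be an integer, let $d\ge16\sqrt{nk}$, and put $M=2^{k/2}/(\alpha\sqrt\gamma)$. Then*
$$\rho_d\ge\min\{1,\ 2^{k/2-1}\rho_0\}\qquad\text{and}\qquad\rho_d\ge\min\{k,\ p_M\}.$$
*In particular, $\rho_d=p^\star$ if $k\ge\max\{p^\star,\log_2\kappa\}$.*

*Proof.* Both bounds follow from one claim.

*Claim.* Let $\lambda\le k$. Suppose that for each $S$ with $|S|<k$ there is $\nu_S$ with $\ell_{\nu_S}(1_S)\ge\lambda$ and $\gamma\|A^\top\nu_S\|_\infty^2\le2^k$. Then $f\succeq_d\lambda$.

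The second bound follows from the claim and (15). For the first, let $\nu$ be dual feasible in (3). Take $\nu_\emptyset=2^{k/2}\delta\nu$, and $\nu_S=0$ for $S\ne\emptyset$. Optimizing over $\nu$ gives $\rho_d\ge\min\{1,2^{k/2}\delta\beta\}$. If $\delta\beta>1$, this minimum is $1$. Otherwise $\delta\beta=\rho_0/2$ by Theorem 1.

We now prove the claim. Put $\nu_S=0$ for $|S|\ge k$, so that $\ell_{\nu_S}(1_S)\ge\lambda$ for every $S$. On the hypercube, $z_S(t-|S|)=z_S\sum_{i\notin S}z_i$ and
$$z_S\,\ell_{\nu_S}=z_S\Big(\ell_{\nu_S}(1_S)+\sum_{i\notin S}\big(1-\tfrac\gamma4(a_i^\top\nu_S)^2\big)z_i\Big).$$
By Lemma 1, for any polynomial $\psi$ we obtain, at level $|S|+\deg\psi+1$,
$$(z_S\psi)^2(f-\lambda)\ \succeq\ \begin{cases}-2^{k-2}(z_S\psi)^2(t-|S|),&|S|<k,\\ 0,&|S|\ge k.\end{cases} \tag{16}$$

If $2k\ge n$, take $\psi=y_{S^c}$. The right side of (16) then vanishes, and summing over $S$ proves the claim at level $n+1\le d$.

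Suppose instead that $K=2k<n$. Define
$$B(u)=\prod_{i=1}^K\Big(1+\frac ui\Big),\qquad\chi(u)=\prod_{i=1}^K\Big(1-\frac ui\Big)\phi_i(u)^2 .$$
By Lemma 4, $|\chi|\le1/B$ on $[0,n]$ and $D:=\deg\chi\le K+8\sqrt{nK}$. For $0\le j<K$, put
$$P_j(t)=\binom tj\chi(t-j)^2,\qquad P_\infty=1-\sum_{j<K}P_j .$$
On the hypercube, $P_j(t)=\sum_{|S|=j}(z_S\chi(t-j))^2$. On $\{0,\dots,K-1\}$, $P_j$ is the indicator of $j$.

For real $t\in[K,n]$ we have $0\le\binom tj\le B(t-j)$, and hence $0\le P_j(t)\le1/B(K-j)$. For integers $1\le u\le K$,
$$B(u)=\prod_{i=1}^u(1+K/i)\ge(K+1)2^{u-1}.$$
The same product formula gives $B(k)\ge3^k$. Therefore, on $[K,n]$,
$$\sum_{j<K}P_j\le\frac{2(1-2^{-K})}{K+1}\le\frac12,\qquad\sum_{j<k}P_j\le k3^{-k}\le2^{-k}. \tag{17}$$

Now set
$$F(t)=P_\infty(t)(t-k)-2^{k-2}\sum_{j<k}P_j(t)(t-j).$$
Both $P_\infty$ and $F$ vanish at $0,\dots,K-1$. On $[K,n]$, (17) gives $P_\infty\ge1/2$ and $F\ge(t-k)/2-t/4\ge0$. Each of the two is thus $\binom tK$ times a polynomial of degree at most $2D$ that is nonnegative on $[K,n]$. Apply (R1) and the hypercube identities
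$$\binom tK(t-K)=\sum_{|S|=K}\sum_{i\notin S}(z_Sz_i)^2,\qquad\binom tK(n-t)=\sum_{|S|=K}\sum_{i\notin S}\big(z_S(1-z_i)\big)^2.$$
This shows that $P_\infty,F\in\Sigma_{K+D+1}$.

Since $f-\lambda-(t-k)=\|h\|^2+k-\lambda\in\Sigma_1$, we have $P_\infty\cdot(f-\lambda)\succeq P_\infty\cdot(t-k)$ at level $K+D+2$. Add to this the relations (16) for all $|S|<K$, with $\psi=\chi(t-|S|)$. The result is $f-\lambda\succeq F\succeq0$, at level
$$K+D+2\le11\sqrt{nK}\le16\sqrt{nk}.\qquad∎$$

### 5.2 Upper Bound

Can the gain be much larger than $e^{O(d^2/n)}$? We bound it for each instance in terms of the average size of a solution on $r$ columns.

Let $A$ have full spark, and fix $\bar x\in\mathcal X$ and an integer $r\ge m$. For $|S|\ge r$, let $u_S$ be the vector of least norm that is supported on $S$ and satisfies $Au_S=A\bar x$. Let $\mu^2$ be the average of $\|u_S\|^2$ over $|S|=r$.

**Theorem 4.** *There is an absolute constant $C$ such that, if $n\ge64$, $m\le r\le n/2$ and $1\le d\le n/8$, then for every $\gamma>0$,*
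$$\rho_d\le\exp\Big(C\Big(1+d\sqrt{\frac rn}+\frac{d^2}n\Big)\Big)\Big(\mu\sqrt{\frac r\gamma}+\frac{\mu^2}\gamma\Big).$$

*Proof.* We first express evaluation at $z=0$ through supports of size at least $r$. Let $D=2d+\deg\phi_r\le n/2$ and $N=n-r\ge n/2$. Let $\Lambda\ge1$ be the right side of (5), so that
$$\log\Lambda=O\big(1+d\sqrt{r/n}+d^2/n\big).$$
By (5) and the Hahn–Banach theorem, there are numbers $c'_r,\dots,c'_n$ with $\sum_s|c'_s|\le\Lambda$ and $\sum_sc'_sP(s)=P(0)$ whenever $\deg P\le D$. For $|S|=s\ge r$, put
$$c_S=c'_s\,\phi_r(s)\Big/\binom ns .$$
All sums over sets below are restricted to sets of size at least $r$.

The average of a polynomial $p(1_S)$ over $|S|=s$ is a polynomial in $s$ of no larger degree. Hence
$$\sum_Sc_S\,p(1_S)=p(0)\qquad(\deg p\le2d). \tag{18}$$
The norm $\|u_S\|$ does not increase when $S$ grows. Together with Lemma 4, this gives
$$\sum_S|c_S|\Big(1+\frac{|S|}r\Big)\le\Lambda,\qquad\sum_S|c_S|\,\|u_S\|^2\le\Lambda\mu^2. \tag{19}$$

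Take any certificate with $\lambda\ge0$, let $G$ be as in Lemma 2, and write $\Gamma_S=G(1_S,\delta u_S)$. The vectors $\Gamma_S$ need not be the values of a low degree polynomial in $1_S$. We approximate them by
$$H(z)=\sum_Rc_R\,G(z\vee1_R,\ \delta u_R),$$
where $z\vee1_R$ sets the coordinates in $R$ to one. This polynomial has degree at most $d$.

Applying (18) to $z\mapsto G(z\vee1_S,\delta u_S)$ gives
$$\Gamma_S=\sum_Rc_R\,G(1_{S\cup R},\delta u_S).$$
Both $\delta u_R$ and $\delta u_S$ lie in $\mathcal F_{S\cup R}$, on which $G(1_{S\cup R},\cdot)$ is an isometry. Therefore
$$\eta_S:=\|H(1_S)-\Gamma_S\|\le\delta\sum_R|c_R|\,\|u_R-u_S\|\le\delta\Lambda(\mu+\|u_S\|).$$

By (18), $\sum_Sc_S=1$ and $\sum_Sc_S|S|=0$. Using also (7) and (19), we get
$$\sum_Sc_S\|\Gamma_S\|^2\le-\lambda+\Lambda\delta^2\mu^2,$$
$$\sum_S|c_S|\,\|\Gamma_S\|^2\le\Lambda(r+\delta^2\mu^2),\qquad\sum_S|c_S|\,\eta_S^2\le4\Lambda^3\delta^2\mu^2 .$$
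Finally, apply (18) to $\|H\|^2$ and use the Cauchy–Schwarz inequality:
$$\begin{aligned}0\le\|H(0)\|^2&\le\sum_Sc_S\|\Gamma_S\|^2+\sum_S|c_S|\big(2\eta_S\|\Gamma_S\|+\eta_S^2\big)\\&\le-\lambda+\Lambda\delta^2\mu^2+4\Lambda^2\delta\mu\sqrt{r+\delta^2\mu^2}+4\Lambda^3\delta^2\mu^2 .\end{aligned}$$
Thus $\lambda\le9\Lambda^3(\delta\mu\sqrt r+\delta^2\mu^2)$. ∎

We can now estimate the limiting gain $\beta_d/\beta=\lim_{\gamma\to\infty}\rho_d/\rho_0$.

**Corollary 1.** *There is an absolute constant $c>0$ such that, for every full spark $A$ and $2\le d\le(n-m+1)/2$,*
$$\beta_d\ge e^{cd^2/n}\beta .$$
*Under the hypotheses of Theorem 4, also $\beta_d\le\mu\sqrt r\,e^{C(1+d\sqrt{r/n}+d^2/n)}$. If in addition $d^2/n\ge r+\log(1+\mu\sqrt r/\beta)$, then $\log(\beta_d/\beta)=\Theta(d^2/n)$.*

*Proof.* The upper bound follows from Theorems 2 and 4. For $d\ge32\sqrt n$, the lower bound follows from Theorem 3 with $k=\lfloor d^2/(256n)\rfloor\ge4$, since $\rho_0\to0$.

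For $2\le d<32\sqrt n$, let $\tau(t)=\mathsf T_{d-1}\big(\frac{n+1-2t}{n-1}\big)$. By the Pell identity for Chebyshev polynomials, $1-\tau^2$ is $(t-1)(n-t)$ times the square of a polynomial of degree $d-2$. On the hypercube,
$$z_i(t-1)(n-t)=\sum_{j<l,\ j,l\ne i}\big(z_i(z_j-z_l)\big)^2,$$
so $z_i(1-\tau^2)\in\Sigma_d$.

Let $w=A^\top\nu$ with $\|w\|_\infty\le1$. Then
$$t+\|h\|^2-2\tau\,w^\top h=\sum_i\Big[(h_i-w_i\tau z_i)^2+(1-w_i^2)z_i+w_i^2z_i(1-\tau^2)\Big]\in\Sigma_d .$$
The polynomial $(\tau-\tau(0))\nu$ is admissible, so $\tau(0)w\in\mathcal W_d$. Hence $N_d(x)\ge\tau(0)(b^\top\nu-\sqrt\epsilon\|\nu\|)$ on $\mathcal X$. By (3),
$$\frac{\beta_d}\beta\ge\tau(0)\ge1+\frac{2(d-1)^2}{n-1}\ge1+\frac{d^2}{2n}.$$
Since $d^2/n<1024$, this is at least $e^{cd^2/n}$ for a small absolute $c$. The last assertion combines the two bounds. ∎

### 5.3 The Level of Exactness

Theorem 3 guarantees exactness at a level that depends on both $\kappa$ and $p^\star$. One measurement is enough to show that each dependence is necessary.

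**Theorem 5.** *There are absolute constants $c,k_0>0$ with the following property. Let $k$ be an integer with $k_0\le k\le n/4$, and let $1\le d\le c\sqrt{nk}$. Take $A=(1,\dots,1)$, $\gamma=\epsilon=1$ and $b=1+\beta$.*

*(a) If $\beta=2^{1-k/2}$, then $1\le p^\star\le2$, $\kappa\le2^k$ and $\rho_d\le2^{-k/4}$.*

*(b) If $\beta=\sqrt{k(k+1)}$, then $p^\star=2k+1$, $\kappa\le8$ and $\rho_d<p^\star$.*

*Proof.* Here $\beta$ is the value of (3), and $p^\star=\min_{s\in[n]}(s+\beta^2/s)$. For $|S|=s$ and $\nu\ge0$,
$$\ell_\nu(1_S)=s+\beta\nu-s\nu^2/4.$$
We take $\bar x=\beta1_{\{1\}}$ throughout.

(a) We have $p^\star=1+\beta^2$. In (15), use $\nu=2/\beta$ for $s=0$ and $\nu=2\beta$ for $s\ge1$. This gives $M^\star\le2/\beta$, so $\kappa\le2^k$. Theorem 4 with $r=1$ and $\mu=\beta$ gives
$$\rho_d\le2\beta\,e^{C(1+c\sqrt k+c^2k)}.$$
This is at most $2^{-k/4}$ when $c$ is small and $k_0$ is large.

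(b) We have $p^\star=2k+1$. For $s\le k$, the choice $\nu=2\beta/k$ gives $\ell_\nu(1_S)=2k+2-s/k$. For $s>k$, the choice $\nu=2\beta/(k+1)$ gives $2k+s/(k+1)$. Both values are at least $p^\star$, so $\kappa\le4(k+1)/k\le8$.

Suppose that $\rho_d=p^\star$. By Lemma 3 there is a certificate with $\lambda=2k+1$. With $G$ as in Lemma 2, let
$$H(z)=\sum_iz_i\,G(z,\beta1_{\{i\}}),$$
a polynomial of degree at most $d+1$. For binary $z\ne0$, Lemma 2 gives $H(z)=t\,G(z,\beta z/t)$. By (7), on the whole hypercube,
$$\|H(z)\|^2=F(t):=t(t-k)(t-k-1).$$

We now follow [9, Theorem 2.5]. Apply (R3) and write $F=Q+Q_+$, where $Q$ collects the terms with $j\le k$. Both parts are nonnegative on $\{0,\dots,n\}$, so both vanish at $0,k,k+1$. Moreover, $Q\ge0$ on a real neighbourhood of $k$, so $Q$ vanishes there to order at least two. The part $Q_+$ vanishes at $0,\dots,k$.

Hence $P=Q_+/F=1-Q/F$ is a polynomial of degree less than $2d$ with
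$$P(1)=\dots=P(k-1)=0,\qquad P(k)=1,\qquad0\le P\le1\ \text{ on }\{2k,\dots,n\}.$$
Dividing out the zeros as in [15], put $\widetilde P=P/\binom{t-1}{k-1}$. Then $\widetilde P(k)=1$, and $|\widetilde P|\le2^{1-k}$ on $\{2k,\dots,n\}$.

Apply (5) to $2^{k-1}\widetilde P(k+\cdot)$ with $r=k$, $N=n-2k\ge n/2$ and $D=2d$. We obtain
$$2^{k-1}\le\exp\big(C_0(1+8c^2k)+6ck\big),$$
which is false when $c$ is small and $k_0$ is large. ∎

## 6 Conclusion

We showed that the link between regularized CS and basis pursuit found in [1] extends to the SOS hierarchy. For full spark matrices, it holds in the limit of large $\gamma$ at exactly the levels $d\le(n-m+1)/2$. We also replaced the comparison $\rho_d\ge\rho_0$ by a gain that is exponential in $d^2/n$, and determined the worst case level of exactness up to a constant factor.

These results concern the strength of the relaxations and do not give a faster algorithm for (1). Two questions remain: whether the term $d\sqrt{r/n}$ in Theorem 4 is needed, and whether $N_2$ has a description compact enough for use in branch-and-bound.
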